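# Analysis of Bidirectional Associative Memory at Long Times: a Dichotomy in the Infinite-Size Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidirectional associative memory (BAM) retrieves a pattern pair by updating two layers in turn. We analyze where this process leads for sign outputs, a linear number of independent unbiased pattern pairs, and a random key. The network size tends to infinity before the number of steps does. For every loading rate and all layer sizes, we prove that exactly one of two things happens. In the *marginal* case, the fraction of neurons with input of size at most $u$ is eventually $u^2$ in both layers, up to logarithms. In the *frozen* case, this fraction is of order $u$ in one layer and at most $u^4$, up to logarithms, in the other. The neurons of the latter layer then flip finitely often on average, the state converges, and a key with positive overlap leaves a positive overlap forever. For such keys, we prove that the frozen case occurs for any unequal layer sizes at small loading rate, and at every loading rate if the size ratio is large. We do not decide which case holds for equal layers.

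## I. Introduction

Bidirectional associative memory (BAM) [1] is a two-layer network that stores pairs of patterns. The autocorrelation memory of Hopfield [2] restores a pattern from a damaged copy of itself. BAM restores both members of a pair by passing a key back and forth between its layers. No neuron is coupled to itself or to its own layer.

Most theory of BAM concerns capacity. Haines and Hecht-Nielsen [3] considered error-free storage, and Yanai *et al.* [4] gave a one-step approximation of the dynamics. Tanaka *et al.* [5] obtained the capacity $0.1998N$ by the replica method, and Barra *et al.* [6] studied the thermodynamics of unequal layers. Shouno, Kido and Okada [7] asked how retrieval reaches equilibrium. They combined the self-consistent signal-to-noise analysis (SCSNA) [8] with statistical neurodynamics [9]. Their evolution equations treat the input of a neuron as Gaussian and reduce to the SCSNA at a fixed point.

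Less has been proved about the end of the process. For the Hopfield model at small linear load, Newman, and Komlós and Paturi [10], confined the state to a neighborhood of a pattern. An exact description of any fixed number of steps was derived in physics [11] and now follows from general theorems [12]. Its dimension grows at each step, so it does not directly give long-time information.

For the Sherrington–Kirkpatrick (SK) model, stability arguments predict that the density of local fields vanishes linearly at zero [13, 14]. Simulations of zero-temperature dynamics support this *pseudogap* [15]. The closest rigorous result that we know is that of Huang and Sellke [16]: Lipschitz and low-degree algorithms do not find SK states with a gap in the local fields. It does not determine an exponent, nor whether a given dynamics converges.

In this paper we classify the long-time behavior of the infinite BAM with sign outputs, at every linear load. Either both layers have a linear pseudogap, up to logarithms, or one layer has no pseudogap and the other has one that is at least cubic, up to logarithms. In the second case the dynamics freezes and never forgets a key with positive overlap. For such keys we prove that the second case occurs for unequal layers at small load, and for sufficiently unequal layers at every load.

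The main tool is a regularity estimate for the input distribution that is uniform in time. We obtain it by resampling a tunable part of the crosstalk noise. The idea of comparing correlated copies at a chosen distance is taken from overlap-gap arguments such as [16].

Section II formulates the model. Section III analyzes the input distribution, and Section IV the retrieval process. Section V states and proves the main theorems and compares them with [7].

## II. Formulation

The layers have $N_0=cN$ and $N_1=\tilde cN$ neurons. There are $p=\alpha N$ pairs $(\boldsymbol\xi^\mu,\tilde{\boldsymbol\xi}^\mu)$ with independent uniform $\pm1$ components. The connections and updates are

$$
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\tilde\xi_j^\mu,\qquad
\tilde{\boldsymbol x}^{2t+1}=\operatorname{sgn}(J^{\mathsf T}\boldsymbol x^{2t}),\qquad
\boldsymbol x^{2t+2}=\operatorname{sgn}(J\tilde{\boldsymbol x}^{2t+1}),
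$$

with $\operatorname{sgn}0=1$. The key $\boldsymbol x^0$ is random: the signs $x_i^0\xi_i^1$ are i.i.d. with mean $m_0\in[0,1]$, independently of the patterns.

We multiply each neuron by its component of the first pair, so that this pair consists of ones. We drop the tilde, so $\boldsymbol x^t$ belongs to the first layer for even $t$ and to the second for odd $t$. Layer subscripts are read modulo 2, and $s\equiv t$ means equal parity. Put $\alpha_t=p/N_t$, and let $\Xi_t$ be the $N_t\times(p-1)$ matrix of the remaining patterns. Up to a positive factor, the input is

$$
\boldsymbol h^t=\Big(\frac1{N_t}\sum_i x_i^t\Big)\boldsymbol 1+\frac1{N_t}\Xi_{t+1}\Xi_t^{\mathsf T}\boldsymbol x^t,\qquad
\boldsymbol x^{t+1}=\operatorname{sgn}\boldsymbol h^t. \tag{1}
$$

As $N\to\infty$, each layer is described by a single neuron, on a probability space $\Omega_0$ or $\Omega_1$. The state $x_t$ is defined on $\Omega_t$, and $x_0$ is a sign with mean $m_0$. We regard $x_t$ as a vector in $L^2(\Omega_0)\oplus L^2(\Omega_1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $[w]_t$ for the component of $w$ in $L^2(\Omega_t)$. Define recursively

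$$
w_t=\sqrt{\alpha_t}\,x_t+v_t,\qquad
v_t=\sum_{s<t,\ s\not\equiv t}G_{ts}w_s,\qquad
r_t=\sqrt{\alpha_{t+1}}\,[v_t]_{t+1}, \tag{2}
$$

$$
h_t=m_t+z_t+r_t,\qquad x_{t+1}=\operatorname{sgn}h_t,\qquad m_t=\mathbb E x_t. \tag{3}
$$

The crosstalk noise $z_t$ is defined on $\Omega_{t+1}$. In each layer the noises are centered, jointly Gaussian and independent of the key, with $\mathbb E z_sz_t=\langle w_s,w_t\rangle$. The response $G_{ts}$ is the derivative of $\mathbb E x_t$ under a shift of $z_s$, with all deterministic coefficients held fixed. The reaction $r_t$ is a linear combination of the earlier states of the receiving neuron.

**Proposition 1.** *The process (2)–(3) is well defined. Its noise covariance matrices are nonsingular, and each $h_t$ has a positive continuous density. Up to any fixed time, the empirical law of the states and inputs in each layer converges weakly in probability to the law of this process.*

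The proof is in Appendix A. With $H_t=h_t/\sqrt{\alpha_t}$, we study

$$
F_t(u)=\mathbb P(|H_t|\le u),\qquad
\rho_t=\lim_{u\downarrow0}\frac{F_t(u)}{2u},\qquad
\delta_t=\mathbb P(x_{t+2}\ne x_t).
$$

Thus $F_t(u)$ is the limiting fraction of small inputs in layer $t+1$, and $\delta_t$ is the limiting fraction of layer $t$ that flips at its next update.

We write $\ell(u)=\log(e/u)$ and $\omega(u)=u\sqrt{\ell(u)}$. The function $\omega$ increases on $[0,1]$. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $\alpha_0,\alpha_1$ and may change between lines. The Gaussian inequalities (B1)–(B4) are collected in Appendix B.

Let $Y$ be centered and jointly Gaussian with the noises, all being independent of the key. Integration by parts gives

$$
\mathbb E x_tY=\sum_sG_{ts}\,\mathbb E z_sY. \tag{4}
$$

So $\sum_sG_{ts}z_s$ is the projection of $x_t$ on the span of the noises, and it has the same norm as $v_t$. In particular $\|v_t\|\le1$ and $\|r_t\|\le\sqrt{\alpha_{t+1}}\|v_t\|$. If $s\equiv t$ and $d=\mathbb P(x_s\ne x_t)$, then (B1) gives $\|v_s-v_t\|\le C\omega(d)$. Therefore

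$$
|m_s-m_t|+\|r_s-r_t\|\le C\omega(d),\qquad
\|z_s-z_t\|=2\sqrt{\alpha_td}+O(\omega(d)). \tag{5}
$$

## III. Input distribution analysis by noise decomposition

Although the connections have both signs, the single-neuron process is monotone.

**Lemma 1.** *All $G_{ts}$, $m_t$ and $\langle x_s,x_t\rangle$ are nonnegative. Consequently:*

- *$w_t$ is a nonnegative combination of $x_0,\dots,x_t$, with coefficient $\sqrt{\alpha_t}$ on $x_t$;*
- *all noise covariances are nonnegative;*
- *$r_t=\sum_s\beta_{ts}x_s$ with $\beta_{ts}\ge0$;*
- *states and inputs are nondecreasing functions of the key and the noises.*

*Moreover,*

$$
m_{t+1}\ge\mathbb P(0<h_t<2m_t). \tag{6}
$$

*Proof.* Assume the first sentence up to time $t$. The listed consequences then hold for $w_t,z_t,r_t,h_t$ and $x_{t+1}$. Hence $G_{t+1,s}\ge0$.

Define a mirror process $x^-$ with the same noises and coefficients $\beta$, but with signals $-m_s$. Its key $x_0^-\le x_0$ has the law of $-x_0$ and is coupled to $x_0$ independently of the noises. By symmetry $x^-$ has the law of $-x$, and by monotonicity $x^-\le x$. Thus

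$$
m_{t+1}=\mathbb P(x_{t+1}\ne x_{t+1}^-)\ge0. \tag{7}
$$

Since $h_t^-\le h_t-2m_t$, this implies (6).

Finally, for $s\equiv t+1$, apply (B2) conditionally on the key and use monotonicity in the key. This gives $\mathbb E x_sx_{t+1}\ge m_sm_{t+1}\ge0$. ∎

We often use the following consequence.

**Slope property.** Let $Y$ be a standard Gaussian as in (4). Suppose that $\mathbb E z_sY\ge0$ for $s\le t$, and that $\mathbb E z_tY\ge a\sqrt{\alpha_t}$. Given the key and the residuals $z_s-Y\,\mathbb E z_sY$, the input $H_t$ increases in $Y$ with slope at least $a$.

We may take $Y=z_t/\|z_t\|$ and $a=1$. So the density of $H_t$ is at most $1/\sqrt{2\pi}$, and $F_t(u)\le u$. Together with (5) and Chebyshev's inequality at level $d^{1/3}$, this gives

$$
\mathbb P(x_{s+1}\ne x_{t+1})+\sup_u|F_s(u)-F_t(u)|\le Cd^{1/3}, \tag{8}
$$

where again $s\equiv t$ and $d=\mathbb P(x_s\ne x_t)$.

We now decompose the noise. For $\varepsilon\in[0,1]$, write $z=\bar z+\hat z$ with independent centered Gaussian processes $\bar z$ and $\hat z$. In each layer, let $\mathcal S$ be generated by $\bar z$ and, in the first layer, the key. Put $\bar f=\mathbb E[f\mid\mathcal S]$ and $\hat f=f-\bar f$, componentwise for vectors. For $s\equiv t$ we prescribe

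$$
\mathbb E\hat z_s\hat z_t=\varepsilon\langle w_s,w_t\rangle+(1-\varepsilon)\langle\hat w_s,\hat w_t\rangle,\qquad
\mathbb E\bar z_s\bar z_t=(1-\varepsilon)\langle\bar w_s,\bar w_t\rangle. \tag{9}
$$

This is a recursive definition, because $w_t$ involves only noises before time $t$. Both matrices are positive semidefinite and their sum is $\langle w_s,w_t\rangle$. The law of the process therefore does not depend on $\varepsilon$. Set

$$
D_t=\mathbb E\hat x_t^2,\qquad \sigma_t^2=\mathbb E\hat z_t^2/\alpha_t.
$$

**Lemma 2.**

1. *$D_t$ and $\sigma_t$ are continuous in $\varepsilon$ and vanish at $\varepsilon=0$. At $\varepsilon=1$ we have $\sigma_t\ge1$.*
2. *All $\mathbb E\hat z_s\hat z_t$ are nonnegative, and $D_t\le\sigma_t^2$.*
3. *$\|\hat r_t\|\le C_0\sqrt{\alpha_{t+1}}\,\omega(D_t)$, with $C_0$ absolute.*
4. *For $t\ge1$, $D_t\ge\kappa\varepsilon$ and $\sigma_t^2\le CD_t$.*
5. *For $L\ge1$ and $u>0$,*

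$$
F_t(\sigma_t/L)\le6D_{t+1}+2e^{-(L-1)^2/2}, \tag{10}
$$

$$
D_{t+1}\le2F_t(u)+4e^{-u^2/(16\sigma_t^2)}+C\omega(D_t)^2/u^2. \tag{11}
$$

*Proof.* A prime will denote the copy obtained by resampling $\hat z$. Then

$$
\mathbb E\hat x_s\hat x_t=\mathbb E x_sx_t-\mathbb E x_sx_t'. \tag{12}
$$

(1) The states are bounded and almost everywhere continuous in the noise. Continuity in $\varepsilon$ follows by induction from (9) and (12). At $\varepsilon=0$, induction from $\hat x_0=0$ gives $\hat z=0$. At $\varepsilon=1$ we have $\hat z=z$ and $\|w_t\|^2\ge\alpha_t$.

(2) If the earlier covariances of $\hat z$ are nonnegative, then so is (12), by (B2). Lemma 1 and (9) continue the induction. They also give $\mathbb E\hat z_t^2\ge\|\hat w_t\|^2\ge\alpha_tD_t$.

(3) Put $Y=\sum_sG_{ts}\hat z_s$. By (4), $\|Y\|^2=\mathbb E x_tY=\mathbb E\hat x_tY$. Since $x_t$ is a sign, $\mathbb E|\hat x_t|=D_t$. So (B1) gives $\|Y\|\le C_0\omega(D_t)$. By (9), $\|\hat v_t\|\le\|Y\|$, and the claim follows from (2).

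(4) In the first layer, condition on $x_0=1$, which has probability at least $1/2$. Choose a constant $K$ such that $|r_{t-1}|\le K$ with conditional probability at least $1/2$. By (B2), each of the events

$$
\{z_{t-1}>K,\ r_{t-1}\ge-K\},\qquad \{z_{t-1}<-K-1,\ r_{t-1}\le K\}
$$

has probability at least $\kappa$. They force opposite values of $x_t$. Hence the expected variance of $x_t$ given the key is at least $\kappa$.

By (9), $\hat z$ contains an independent summand with $\varepsilon$ times the covariance of $z$. Condition on everything except this summand. The Hermite component of $x_t$ of degree $k\ge1$ then retains a fraction $1-(1-\varepsilon)^k\ge\varepsilon$ of its variance. Thus $D_t\ge\kappa\varepsilon$. Finally,

$$
\alpha_t\sigma_t^2\le C\varepsilon+\big(\sqrt{\alpha_tD_t}+\|\hat v_t\|\big)^2\le CD_t.
$$

(5) We may assume $\sigma_t>0$. Put $Z=\hat z_t/\|\hat z_t\|$, and condition on $\mathcal S$ and on the part of $\hat z$ orthogonal to $Z$. By part 2, $H_t$ increases in $Z$ with slope at least $\sigma_t$. It changes sign at some $Z=y$, and $|H_t|\le\sigma_t/L$ implies $|Z-y|\le1/L$.

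Let $\varphi$ and $\Phi$ be the normal density and distribution function. If $|y|\le L$, the last event has conditional probability at most

$$
\frac{2e}{L}\varphi(y)\le4e\,\Phi(-|y|)\le6\cdot4\Phi(y)\Phi(-y).
$$

Here $4\Phi(y)\Phi(-y)$ is the conditional variance of $x_{t+1}$, whose mean is at most $D_{t+1}$. If $|y|>L$, the event requires $|Z|>L-1$. This proves (10).

For (11), note that $\mathbb P(x_{t+1}\ne x_{t+1}')=D_{t+1}/2$, and that disagreement implies $|H_t|\le|H_t-H_t'|$. Apply the Gaussian tail bound to the noise part of $H_t-H_t'$ and Chebyshev's inequality to the reaction part, each at level $u/2$. ∎

At each scale $\sigma\le1$, we can thus split off an independent Gaussian of width $\sigma$, with an error of order only $\omega(\sigma^2)$. This makes the input density almost constant near zero, uniformly in time. We include a weight for use in Section IV.

**Lemma 3.** *Let $g$ be a standard Gaussian that is a finite combination of the noises of layer $t+1$. Let $\chi:\mathbb R\to(0,1]$ have $K$-Lipschitz logarithm, and put $\nu(I)=\mathbb E[\chi(g);H_t\in I]$. There is $\nu_0\ge0$ such that, for $u\le u_0$ and $I=[-u,u]$, $[0,u]$ or $[-u,0]$,*

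$$
\Big|\frac{\nu(I)}{|I|}-\nu_0\Big|\le\frac{C\nu_0}{\ell(u)}+Cu\,\ell(u)^{17}. \tag{13}
$$

*The constants $C$ and $u_0>0$ depend only on $K$ and an upper bound for $\alpha_{t+1}/\alpha_t$. For $\chi=1$ we have $\nu_0=\rho_t$.*

*Proof.* Write $\ell=\ell(u)$, and choose $\varepsilon$ such that $\sigma_t=\sigma:=u\ell^3\le1$. By Lemma 2,

$$
H_t=\bar H_t+\sigma Z+E,\qquad \|E\|^2\le C\sigma^4\ell,
$$

where $Z$ is standard Gaussian and independent of $\mathcal S$. Write $g=\bar g+kZ+g'$, with $|k|\le1$ and $g'$ independent of $(\mathcal S,Z)$. The measure $\mathbb E[\chi(g);\bar H_t+\sigma Z\in\cdot\,]$ has density

$$
q(y)=\sigma^{-1}\,\mathbb E\big[\varphi(\zeta)\chi(\bar g+k\zeta+g')\big],\qquad \zeta=(y-\bar H_t)/\sigma.
$$

Differentiating and separating the case $|\zeta|>4\ell$, we obtain

$$
|q'|\le\frac{4\ell+K}{\sigma}\,q+\frac{(4\ell+K)\varphi(4\ell)}{\sigma^2}\le\frac{Cq}{u\ell^2}+C.
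$$

By Gronwall's inequality, $q(y)=q(0)(1+O(\ell^{-2}))+O(u)$ on $[-2u,2u]$. Also,

$$
\mathbb P(|E|>u/\ell^2)\le Cu^2\ell^{17}.
$$

Let $I\subset[-u,u]$ be an interval of length at least $u$. Moving its endpoints inward and outward by $u/\ell^2$ gives

$$
\nu(I)/|I|=q(0)\big(1+O(\ell^{-2})\big)+O(u\ell^{17}). \tag{14}
$$

Now put $u_j=2^{-j}u$ and $a_j=\nu([-u_j,u_j])/(2u_j)$. Applying (14) at scale $u_j$ yields

$$
a_j=a_{j+1}\big(1+O(\ell(u_j)^{-2})\big)+O\big(u_j\ell(u_j)^{17}\big).
$$

The relative errors sum to $O(1/\ell)$ and the additive errors to $O(u\ell^{17})$. The bounded sequence $a_j$ therefore has a limit $\nu_0$, and (13) holds for $[-u,u]$. Equation (14) shows that $\nu_0$ does not depend on $u$, and it extends (13) to the one-sided intervals. ∎

## IV. Retrieval process of BAM

We first express the Lyapunov function of Kosko [1] in the single-neuron process.

**Lemma 4.** *The sequence $e_t=\mathbb E|h_t|$ is bounded, and $e_{t+1}-e_t\ge\kappa\delta_t^2$. In particular $\delta_t\to0$.*

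*Proof.* For $s\not\equiv t$, equations (2)–(4) give

$$
\mathbb E x_sh_t=m_sm_t+\langle v_s,w_t\rangle+\langle\sqrt{\alpha_s}\,x_s,w_t\rangle=m_sm_t+\langle w_s,w_t\rangle.
$$

This is bounded and symmetric in $s,t$. Hence $e_t=\mathbb E x_{t+1}h_t=\mathbb E x_th_{t+1}$, and

$$
e_{t+1}-e_t=2\,\mathbb E\big[|h_{t+1}|;\ x_{t+2}\ne x_t\big].
$$

Since $F_{t+1}(\delta_t/2)\le\delta_t/2$, the right side is at least $\sqrt{\alpha_{t+1}}\,\delta_t^2/2$. ∎

This gives $\sum\delta_t^2<\infty$, which does not imply convergence of the state. The next lemma improves the exponent when the receiving layer has many small inputs.

**Lemma 5.** *For each $b>0$ there are $\kappa_b,d_b>0$, independent of $t$, such that $\rho_t\ge b$ and $\delta_t\le d_b$ imply $\delta_{t+1}\ge\kappa_b\sqrt{\delta_t}$.*

*Proof.* Write $\delta=\delta_t>0$ and $\rho=\rho_t$. By (5), for small $\delta$,

$$
H_{t+2}=H_t+\tau g+E,\qquad \sqrt\delta\le\tau\le3\sqrt\delta,\qquad \|E\|\le C\omega(\delta),
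$$

where $g$ is $z_{t+2}-z_t$ normalized to variance one. We must show that $g$ often pushes a small input across zero.

Enlarging the space if necessary, take a standard Gaussian $Y$ with $\mathbb E z_sY=\langle w_s,x_t\rangle$ for $s\equiv t$. By Lemma 1, the slope property holds with $a=1$. Moreover,

$$
|\langle w_{t+2}-w_t,x_t\rangle|\le2\sqrt{\alpha_t}\,\delta+C\omega(\delta).
$$

So $k=\mathbb E gY$ tends to zero with $\delta$, uniformly in $t$.

Put $\eta=b/20$. The variable $g-kY$ is a function of the residuals, so

$$
\mathbb P(|H_t|\le u,\ |g|\le2\eta)\le\frac{2u}{\sqrt{2\pi}}\,\mathbb P(|g-kY|\le3\eta)+\mathbb P(|kY|>\eta). \tag{15}
$$

For fixed $u$ and small $\delta$, this is at most $0.1\rho\cdot2u$.

Take $\chi(y)=\min(1,e^{K(y-2\eta)})$ with $K=\eta^{-1}\log100$. Then $\chi=1$ on $[2\eta,\infty)$ and $\chi\le0.01$ on $(-\infty,\eta]$. Fix $u$ so small that, at all scales up to $u$, the right side of (13) is at most $0.01\nu_0+0.01b$, with or without this weight.

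By (13) and (15), there is a sign $\varsigma$ such that

$$
\mathbb P(|H_t|\le u,\ \varsigma g>2\eta)\ge0.44\rho\cdot2u.
$$

For the weight $\chi(\varsigma g)$, Lemma 3 then gives $\nu_0\ge0.42\rho$. Apply the lemma again to $I=-\varsigma[0,\eta\tau/2]$. For small $\delta$ it gives $\nu(I)\ge0.4\rho|I|$ and $\mathbb P(H_t\in I)\le1.02\rho|I|$. Therefore

$$
\mathbb P(H_t\in I,\ \varsigma g>\eta)\ge\rho|I|/3\ge b\eta\sqrt\delta/6.
$$

On this event $H_t$ and $H_{t+2}$ have opposite signs unless $|E|>\eta\tau/2$. That exception has probability $O(\delta\,\ell(\delta)/\eta^2)=o(\sqrt\delta)$. ∎

**Proposition 2.** *Let $\mathcal P$ be the even or the odd times, and suppose that $\limsup_{t\in\mathcal P}\rho_t>0$. Then $\sum_{t\in\mathcal P}\delta_t<\infty$, and $\rho_t$ has a positive limit along $\mathcal P$. The states and inputs of both layers converge in $L^2$.*

*Proof.* By Lemma 3, $F_t(u)/(2u)\to\rho_t$ as $u\downarrow0$, uniformly in $t$. With (8), this shows that for $s\equiv t$,

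$$
|\rho_s-\rho_t|\to0\quad\text{uniformly as}\quad\mathbb P(x_s\ne x_t)\to0. \tag{16}
$$

Let $2b$ be positive and smaller than the limsup. Choose $d>0$ such that $\mathbb P(x_s\ne x_t)\le d$ implies $|\rho_s-\rho_t|\le b$. By Lemmas 4 and 5, for all large $s$,

$$
\rho_s\ge b\quad\Longrightarrow\quad\delta_s\le C_b(e_{s+2}-e_{s+1}).
$$

Choose a large $T\in\mathcal P$ with $\rho_T\ge2b$ and $C_b(\lim_te_t-e_T)\le d$. If $\rho_s\ge b$ for $s=T,T+2,\dots,t$, then

$$
\mathbb P(x_{t+2}\ne x_T)\le\delta_T+\delta_{T+2}+\dots+\delta_t\le d,
$$

and so $\rho_{t+2}\ge b$. By induction this holds for all $t\in\mathcal P$ beyond $T$. The sum is therefore finite, and $x_t$ converges along $\mathcal P$. The remaining assertions follow from (5), (8) and (16). ∎

## V. Result

All quantities below are limits $N\to\infty$ at fixed $t$, as in Proposition 1.

**Theorem 1.** *Let $\alpha,c,\tilde c>0$ and $m_0\in[0,1]$. Exactly one of the following holds.*

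**Marginal case.** *We have $\rho_t\to0$, and for all sufficiently small $u>0$,*

$$
u^2\ell(u)^{-43}\le\liminf_{t\to\infty}F_t(u)\le\limsup_{t\to\infty}F_t(u)\le u^2\ell(u)^{18}.
$$

**Frozen case.** *There are a "hard" layer, with states $x_t$ for $t$ in a parity class $\mathcal P$, and a "soft" layer, with the following properties.*

1. *The input density of the soft layer at zero has a positive limit: $\lim_{t\in\mathcal P}\rho_t>0$.*
2. *The inputs of the hard layer satisfy $\lim_{t\in\mathcal P}F_{t+1}(u)\le C u^4\ell(u)^6$ for small $u$, where $C$ may also depend on $m_0$.*
3. *A hard neuron flips finitely often on average: $\sum_{t\in\mathcal P}\delta_t<\infty$. The states of both layers converge in $L^2$.*
4. *If $m_0>0$, the overlaps of both layers have strictly positive limits.*

*Proof.* **Suppose first that $\rho_t\to0$.** Lemma 3 gives

$$
\limsup_tF_t(u)\le Cu^2\ell(u)^{17}, \tag{17}
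$$

which implies the upper bound.

For the lower bound, fix a small $d>0$ and put $\lambda=\ell(d)$. By Lemma 2, for each $t\ge1$ we can choose $\varepsilon$ with $\max(D_t,D_{t+1})=d$. Uniformly in $\varepsilon$,

$$
\big|\sqrt{D_{t+2}}-\sqrt{D_t}\big|\le2\sqrt{\delta_t}\to0. \tag{18}
$$

Any sequence of times tending to infinity thus has a subsequence on which $D_t,D_{t+2}\to d_0$ and $D_{t+1}\to d_1$, with $\max(d_0,d_1)=d$.

We claim that both limits are at least $d'=d\lambda^{-20}$. Suppose $d_0<d'$, so that $d_1=d$. Apply (11) with $u=\lambda\sqrt{d'}$, using $\sigma_t^2\le CD_t$ and (17). This gives

$$
d\le Cd'\lambda^{19}+4e^{-\kappa\lambda^2}=Cd/\lambda+4e^{-\kappa\lambda^2},
$$

which is false for small $d$. If $d_1<d'$, the same argument applies at time $t+1$.

Now apply (11) with $u=\lambda^{11}\sqrt d$. Along the subsequence,

$$
d\lambda^{-20}\le2\liminf F_t(u)+4e^{-\kappa\lambda^{22}}+Cd\lambda^{-21}.
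$$

Hence $\liminf F_t(u)\ge u^2\lambda^{-42}/4\ge u^2\ell(u)^{-43}$ for small $d$. The original sequence was arbitrary, and every small $u$ has this form. This is the marginal case.

**Suppose next that $\rho_t\not\to0$.** Proposition 2 applies to some parity class $\mathcal P$ and gives properties 1 and 3. In the rest of the proof $t\in\mathcal P$, and constants may depend on $m_0$.

For property 2, Lemma 3 gives $F_t(u)\ge\kappa u$ for small $u$ and large $t$. Given a small $\sigma$, put $L=\ell(\sigma)$ and choose $\varepsilon$ with $\sigma_t=\sigma$. The exponential term in (10) is then at most $\sigma^2$. Thus

$$
\sigma_{t+1}^2\ge D_{t+1}\ge\kappa\sigma/L.
$$

On the other hand, (18) and $D_t\le\sigma^2$ give $D_{t+2}\le2\sigma^2+8\delta_t$. Applying (10) at time $t+1$, we obtain

$$
F_{t+1}\big(\kappa\sqrt\sigma\,L^{-3/2}\big)\le13\sigma^2+48\delta_t.
$$

If $u$ denotes the argument on the left, then $\sigma\le Cu^2\ell(u)^3$. The limit in $t$ exists by (8), and property 2 follows.

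For property 4, let $m_0>0$. Each $h_t$ has a positive density, so (6) shows that every overlap at a finite time is positive. Let $k$ range over the times at which the hard layer receives an input, and put $B_k=\sum_s\beta_{ks}$. By (2),

$$
B_{t+1}\ge\beta_{t+1,t}=\alpha_tG_{t+1,t}=2\sqrt{\alpha_t}\,\rho_t.
$$

Consequently $b_*=\inf_k(m_k+B_k)$ is positive.

Suppose that $|z_k|<b_*$ for every such $k$. If the hard layer is the first layer, suppose also that $x_0=1$ and $x_0^-=-1$, an independent event of probability $m_0$. By induction, the hard neuron is then always $+1$ and its mirror is always $-1$. So (7) gives

$$
m_t\ge m_0\,\mathbb P\big(|z_k|<b_*\text{ for all }k\big). \tag{19}
$$

To see that this probability is positive, put $V_t=\sum_{s\in\mathcal P,\,s\ge t}\delta_s$. By (5) and (8),

$$
\|z_{s+1}-z_{t+1}\|\le C|V_s-V_t|^{1/6}\qquad(s,t\in\mathcal P).
$$

By (B3), $\mathbb E\sup_{t\ge T}|z_{t+1}-z_{T+1}|\le CV_T^{1/6}$, which tends to zero. For a large $T\in\mathcal P$, the supremum is therefore at most $b_*/3$ with probability at least $1/2$. By (B4), the probability stays positive when we add the finitely many conditions $|z_k|\le b_*/3$ for $k\le T+1$.

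Thus the overlap of the hard layer is bounded away from zero. By (6) and the one-sided form of Lemma 3, so is that of the soft layer. Both converge by property 3.

The two cases exclude each other, since $\rho_t\to0$ in only one of them. ∎

We next show that the frozen case occurs. Let

$$
A=\frac{\alpha}{\min(c,\tilde c)},\qquad \gamma=\frac{\max(c,\tilde c)}{\min(c,\tilde c)}
$$

be the loading rate of the smaller layer and the size ratio. The key may be given to the smaller or the larger layer.

**Theorem 2.** *Fix $m_0\in(0,1]$. The frozen case holds, with the smaller layer hard, under either of the following conditions.*

*(a) $\gamma\ge\gamma_1$ and $A\le A_0$, where $\gamma_1>1$ is arbitrary and $A_0=A_0(\gamma_1,m_0)>0$.*

*(b) $\gamma\ge\gamma_0$, where $\gamma_0=\gamma_0(m_0)<\infty$ and $\alpha>0$ is arbitrary.*

*Proof.* Let $\mathcal P$ be the times with $\alpha_t=A$. For $t\in\mathcal P$ we have $\alpha_{t+1}/\alpha_t=1/\gamma\le1$, so Lemma 3 with $\chi=1$ has absolute constants.

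The Gaussian variable $(m_t+z_t)/\sqrt A$ has mean in $[0,A^{-1/2}]$ and standard deviation in $[1,1+A^{-1/2}]$. Its density on $[-1,1]$ is therefore at least

$$
b=b(A)=\frac{\varphi(1+A^{-1/2})}{1+A^{-1/2}}.
$$

Put $u=u(A)=\kappa_0b/\ell(b)^{17}$. For a small absolute $\kappa_0$, we have $u\le u_0$ and the last term of (13) is at most $b/8$. It suffices to prove, for all large $t\in\mathcal P$, that

$$
\mathbb P\big(|r_t|>u\sqrt A/2\big)\le bu/2. \tag{20}
$$

Indeed, (20) gives $F_t(u)/(2u)\ge b/4$. Then (13) bounds $\rho_t$ away from zero along $\mathcal P$, and the frozen part of the proof of Theorem 1 applies.

(a) Let $A\to0$. All error terms below are uniform in $t$ and in $\gamma\ge\gamma_1$. Put $\theta_t=\mathbb P(x_t=-1)$. We show by induction that $\theta_t\le A$ for all $t\ge1$. First, $\theta_1\le e^{-m_0^2/(2A)}\le A$.

If the claim holds up to time $t$, then $m_s\ge m_0/2$ for all $s\le t$. Applying (B1) to $x_t-1$ gives $\|v_t\|\le C_0\omega(\theta_t)$. Since $\beta_{ts}\ge0$, the reaction is bounded pointwise:

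$$
|r_t|\le\sum_s\beta_{ts}\le\frac2{m_0}\mathbb E r_t\le\frac{2C_0}{m_0}\sqrt A\,\omega(\theta_t). \tag{21}
$$

Thus $m_t+r_t\ge1-o(1)$ and $\|z_t\|\le\sqrt{\alpha_t}+o(\sqrt A)$. Hence

$$
\theta_{t+1}\le\exp\Big(-\frac{1-o(1)}{2(\sqrt{\alpha_t}+o(\sqrt A))^2}\Big)\le A, \tag{22}
$$

which completes the induction.

Both $b$ and $u$ equal $\exp(-(1+o(1))/(2A))$. For $t\in\mathcal P$ with $t\ge2$, we have $\alpha_{t-1}\le A/\gamma_1$, so (22) gives $\theta_t\le b^{\gamma_1-o(1)}$. By (21),

$$
|r_t|/\sqrt A\le b^{\gamma_1-o(1)}<u/2
$$

for small $A$. The probability in (20) is then zero.

(b) Part (a) with $\gamma_1=2$ covers $A\le A_0$. For $A\ge A_0$, use $\|r_t\|^2\le A/\gamma$, which bounds the left side of (20) by $4/(\gamma u^2)$. Since $b$ and $u$ increase with $A$, we may take

$$
\gamma_0=\max\Big(2,\ \frac8{b(A_0)\,u(A_0)^3}\Big).\qquad ∎
$$

We now compare these theorems with the analysis in [7].

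The statistical neurodynamics uses the mean slopes $U_{2t}$ and $\tilde U_{2t+1}$ of the output function. For sign outputs these are constant multiples of $\rho_{2t-1}$ and $\rho_{2t}$, and Gaussian inputs make both positive at a fixed point. In the frozen case, property 2 and Lemma 3 force the density of the hard layer at zero to vanish in the limit. In the marginal case both densities do. The exact process therefore satisfies

$$
U_{2t}\tilde U_{2t+1}\to0
$$

for all parameters, including $c=\tilde c$.

The SCSNA adds to each input a bias proportional to the neuron's own output. With positive bias coefficients and the usual Maxwell rule [8], this opens a gap around zero input in both layers. Theorem 1 excludes this picture too, since at least one layer has $\liminf F_t(u)>0$ for every $u>0$. These comparisons concern the input distribution. They do not say that the overlaps computed in [7] are numerically inaccurate.

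Finally, [7] attributes the overlap that remains after a failed retrieval to the finite size of the network. By Theorem 2(b), an infinite network with sufficiently unequal layers retains a positive overlap from any fixed $m_0>0$, however large the loading rate. For the equal layers simulated in [7], Theorem 1 shows that the overlap can vanish only in the marginal case.

## VI. Conclusion

We analyzed BAM with sign outputs at linear load, taking $N\to\infty$ before $t\to\infty$. Up to logarithms, the fraction of small inputs either behaves as $u^2$ in both layers, or behaves as $u$ in one layer and is at most $u^4$ in the other. In the second case the soft layer gives each hard neuron a lasting feedback from its own state, although the network has no self-coupling. The process then converges and remembers a key with positive overlap. For such keys, any inequality of the layer sizes produces this case at small load, and a large ratio produces it at every load.

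We have not determined which case holds for equal layers, or shown that the marginal case occurs for any parameters. The bound $u^4$ is proved only from above. The opposite order of limits, with $t\to\infty$ first, also remains open.

## Appendix A: Derivation of the single-neuron process

We first check that the recursion is nondegenerate. Suppose that $x_0,\dots,x_t$ are linearly independent. By (2), so are $w_0,\dots,w_t$. Hence $z_t$ has positive variance given the earlier noises of its layer. Given these noises and the key, $h_t$ is Gaussian with that variance. It therefore has a positive continuous density, and $x_{t+1}$ is not a function of the earlier states. This continues the induction. The responses exist because a nondegenerate Gaussian density is smooth.

We use the state evolution theorem of Han [12, Definition 2.3 and Section 2.3] in the following form. Let $M$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal, with $\sqrt nM_{kl}$ uniformly subgaussian. Consider

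$$
\boldsymbol y^j=Mf_j(\boldsymbol y^0,\dots,\boldsymbol y^{j-1})+g_j(\boldsymbol y^0,\dots,\boldsymbol y^{j-1}),
$$

where $\boldsymbol y^0$ has bounded entries and is independent of $M$. The functions act coordinatewise and may depend on the coordinate. Their values at zero and their first three derivatives are uniformly bounded. For a fixed number of steps, empirical averages of bounded smooth test functions agree asymptotically, in probability, with those of the process

$$
y_k^j=Z_k^j+\sum_{i<j}b_{ji,k}f_{i,k}+g_{j,k}.
$$

Here $Z_k$ is centered Gaussian, and

$$
\mathbb E Z_k^iZ_k^j=\sum_l\mathbb E M_{kl}^2\,\mathbb E f_{i,l}f_{j,l},\qquad
b_{ji,k}=\sum_l\mathbb E M_{kl}^2\,\mathbb E\frac{\partial f_{j,l}}{\partial Z_l^i},
$$

with expectations conditional on $\boldsymbol y^0$.

Replace $\operatorname{sgn}h$ by $\tanh(h/\eta)$ in (1), and replace the empirical overlap by its recursively defined limit. Index $M$ by the neurons of both layers and the patterns $\mu\ge2$. Its neuron–pattern entries are the pattern components divided by $\sqrt N$, and its other entries are zero.

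One update consists of two multiplications by $M$. The first acts on $(N/N_t)\boldsymbol x^t$, and the second on the resulting pattern coordinates. By the theorem, a pattern coordinate follows

$$
W_t=\zeta_t+\sum_sG_{ts}W_s,\qquad \mathbb E\zeta_s\zeta_t=\frac N{N_t}\langle x_s,x_t\rangle,
$$

with $\zeta$ Gaussian. Put $R=(I-G)^{-1}$, so that $W_t=\sum_sR_{ts}\zeta_s$ and $w_t=\sum_sR_{ts}\sqrt{\alpha_s}\,x_s$. The noise received by a neuron then has covariance $\alpha\,\mathbb E W_sW_t=\langle w_s,w_t\rangle$. Its reaction is $\alpha_{t+1}\sum_{s\not\equiv t}R_{ts}x_s=r_t$. This is (2)–(3) for the smooth output function.

Now let $\eta\to0$. By induction on $t$, the overlaps, correlations and responses converge to those of the sign process. Indeed, the limiting inputs are almost surely nonzero, and the responses are recovered from (4) by inverting a covariance matrix with a nonsingular limit.

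Finally, run the smooth network and the sign network with the same patterns and key. Suppose that the mean square difference of their states at time $t$ tends to zero in probability, as $N\to\infty$ and then $\eta\to0$. Since $\|\Xi_t\|_{\rm op}=O(\sqrt N)$ with probability tending to one, the same holds for their inputs. Since $h_t$ has no atom at zero, it then holds for their states at time $t+1$. This proves Proposition 1. ∎

## Appendix B: Gaussian inequalities

**(B1)** If $|f|\le2$ and $\mathbb E|f|\le2d$ with $0<d\le1$, then $|\mathbb E fY|\le C_0\omega(d)$ for every standard Gaussian $Y$, with $C_0$ absolute. This is the standard level-one inequality. It follows by splitting at $|Y|=\sqrt{2\ell(d)}$.

**(B2)** Let $(X,X')$ and $(Y,Y')$ be centered Gaussian pairs whose four vectors have the same nondegenerate law. Suppose that $\mathbb E X_iX_j'\ge\mathbb E Y_iY_j'$ for all $i,j$. Then

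$$
\mathbb E f(X)g(X')\ge\mathbb E f(Y)g(Y')
$$

for bounded nondecreasing $f,g$. In particular, nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated [17]. For smooth functions, the derivative along the linear interpolation of covariances is a nonnegative combination of the terms $\mathbb E\,\partial_if\,\partial_jg$. The general case follows by mollification.

**(B3)** If a centered Gaussian process indexed by a countable subset of $[0,V]$ satisfies $\|X_a-X_b\|\le K|a-b|^{1/6}$, then $\mathbb E\sup_{a,b}|X_a-X_b|\le CKV^{1/6}$, with $C$ absolute. This is a case of Dudley's entropy bound [18].

**(B4)** For a centered Gaussian sequence, the Khatri–Šidák inequality [19] states that

$$
\mathbb P(|X_i|\le a_i\text{ for all }i\ge1)\ge\mathbb P(|X_1|\le a_1)\,\mathbb P(|X_i|\le a_i\text{ for all }i\ge2).
$$
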